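\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Least-norm solutions of generalized\\ rank-constrained matrix approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

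\begin{abstract}
Among the matrices $X$ of rank at most $k$ that minimize $\|A-BXC\|_F$, we seek one of least Frobenius norm. We give an explicit minimizer whose norm is within the factor $\kappa^2/\sqrt{2\kappa^2-1}$ of the least, where $\kappa$ is the smaller of the condition numbers of $B$ and $C$. For every $\kappa>1$ we prove that the factor $\sqrt{1+c(\kappa-1)^2/\kappa}$ is NP-hard to achieve, where $c>0$ is an absolute constant. With no bound on $\kappa$, even an exponential factor is NP-hard to achieve, already for $A=I$.
\\[\baselineskip]
2020 Mathematics Subject Classification: 15A18, 65F55, 68Q17.
\end{abstract}

\section{Introduction}

Write $\cR(p,q,k)$ for the set of matrices in $\C^{p\times q}$ whose rank does not exceed $k$, and $\cP(d,j)$ for the set of orthogonal projections of rank $j$ in $\C^{d\times d}$. A matrix $A$ has singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, Frobenius norm $\|A\|_F$, spectral norm $\|A\|_2$, Moore--Penrose inverse $A^\dagger$ and condition number $\kappa(A):=\|A\|_2\|A^\dagger\|_2$. The sum of the first $k$ terms of a singular value decomposition (SVD) of $A$ is $A_k$, with $A_0:=0$. For a Hermitian $S\in\C^{d\times d}$, let $\lambda_1(S)\le\cdots\le\lambda_d(S)$ be its eigenvalues, let $S_+$ and $S_-$ be its positive and negative parts, and let $|S|:=S_++S_-$. By $\Pi_j(S)\in\cP(d,j)$ we mean the projection on the span of any orthonormal eigenvectors belonging to $\lambda_1(S),\ldots,\lambda_j(S)$.

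Given $A\in\C^{m\times n}$, $B\in\C^{m\times p}$ and $C\in\C^{q\times n}$, consider the problem
\begin{equation}\label{prob}
\min_{X\in\cR(p,q,k)}\|A-BXC\|_F .
\end{equation}
Extending the theorem of Eckart and Young \cite{EY}, Friedland and Torokhti \cite{FT} showed that it is solved by
\begin{equation}\label{ft}
X=B^\dagger M_kC^\dagger,\qquad M:=BB^\dagger AC^\dagger C .
\end{equation}
See also the earlier paper \cite{Son}, and \cite{LL,WLL} for other constraints and norms. We denote by $\mu=\mu(A,B,C,k)$ the least Frobenius norm of a solution of (\ref{prob}).

It is stated in \cite{FT} that (\ref{ft}) has norm $\mu$. This is correct when $M_k$ is unique. Carere and Lie \cite{CL} pointed out that in the remaining case,
\begin{equation}\label{tie}
\sigma_k(M)=\sigma_{k+1}(M)>0,
\end{equation}
the norm of (\ref{ft}) can depend on the choice of $M_k$. Such ties may be forced by the structure of the problem. For instance, if $A=I_m$, then $1$ is a singular value of $M$ of multiplicity at least $\rank B+\rank C-m$, whatever $B$ and $C$ are.

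Which truncation $M_k$ is then the right one, and can it be found? To our knowledge this question has not been studied. We show that it cannot be found in polynomial time unless $\mathrm P=\mathrm{NP}$, and that the accuracy attainable in polynomial time is governed by $\kappa=\min(\kappa(B),\kappa(C))$. Assuming $\mathrm P\ne\mathrm{NP}$, the best approximation factor for $\mu$ is $1+\Theta((\kappa-1)^2)$ as $\kappa\to1$. For large $\kappa$ it lies between a constant multiple of $\sqrt\kappa$ and $\kappa$. We do not determine the exact exponent.

NP-hardness is known for weighted low-rank approximation \cite{GG}, for general quadratic functions on $\cP(d,j)$ \cite{LLY}, and for the unbalanced Procrustes problem \cite{Shu}. In our case the approximation problem (\ref{prob}) is easy, and the whole difficulty lies in choosing among its solutions.

\section{Main Results}

Assume (\ref{tie}) and put $\sigma:=\sigma_k(M)$. Suppose that $r$ singular values of $M$ exceed $\sigma$ and that $d$ are equal to $\sigma$. Then $j:=k-r$ satisfies $0<j<d$. Let the columns of $U\in\C^{m\times d}$ and $V\in\C^{n\times d}$ be orthonormal singular vectors for $\sigma$, with $MV=\sigma U$. Define
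\begin{gather*}
X_0:=B^\dagger M_rC^\dagger,\qquad F:=\sigma B^\dagger U,\qquad E:=V^*C^\dagger,\\
G:=F^*F,\qquad H:=EE^*,\qquad L:=EX_0^*F+F^*X_0E^* .
\end{gather*}
For $P\in\cP(d,j)$ let
$$
Z(P):=M_r+\sigma UPV^*,\qquad X(P):=B^\dagger Z(P)C^\dagger=X_0+FPE,
$$
so that
\begin{equation}\label{f}
f(P):=\|X(P)\|_F^2=\|X_0\|_F^2+\tr(LP)+\tr(GPHP).
\end{equation}
Passing to conjugate transposes if necessary, we may assume that $\kappa(B)\le\kappa(C)$. Our first theorem selects a truncation by means of Hermitian eigenvalue problems of order $d$.

\begin{theo}\label{upper}
Every $X(P)$ solves (\ref{prob}), and the solutions of least norm are precisely those $X(P)$ for which $P$ minimizes $f$ on $\cP(d,j)$. Furthermore, put $\lambda:=\lambda_j(H)$, $P_0:=\Pi_j(H)$, and
\begin{align}
R&:=\lambda G+\lambda_d(G)(H-\lambda I)_+-\lambda_1(G)(H-\lambda I)_-,\nonumber\\
P_1&:=\Pi_j\big(L+GP_0H+HP_0G+R-RP_0-P_0R\big).\label{P1}
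\end{align}
Then, with $\kappa:=\kappa(B)$,
\begin{equation}\label{ratio}
\|X(P_1)\|_F\le\frac{\kappa^2}{\sqrt{2\kappa^2-1}}\;\mu
=\Big(1+\frac{(\kappa^2-1)^2}{2\kappa^2-1}\Big)^{1/2}\mu .
\end{equation}
If $G$ or $H$ is a multiple of the identity, then $\|X(P_1)\|_F=\mu$.
\end{theo}

\noindent\textbf{Proof of Theorem \ref{upper}.}
We start from an exact form of Ky Fan's minimum principle; compare the curvature lemma in \cite{VL}. Let $S$ be Hermitian, let $Q_0=\Pi_i(S)$, let $Q$ be another orthogonal projection of rank $i$, and put $\Delta=Q-Q_0$. Then
\begin{equation}\label{fan}
\tr(S\Delta)=\tr\big(\Delta\,|S-\lambda_i(S)I|\,\Delta\big).
\end{equation}
Indeed, $T:=|S-\lambda_i(S)I|$ commutes with $Q_0$, and $T(I-2Q_0)=S-\lambda_i(S)I$. Since $\tr\Delta=0$,
$$
\tr(T\Delta^2)=\tr\big(T(Q+Q_0-2Q_0Q)\big)=\tr\big(T(I-2Q_0)\Delta\big)=\tr(S\Delta).
$$

Given $Z\in\cR(m,n,k)$, choose $Q\in\cP(n,k)$ with $ZQ=Z$. Then
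$$
\|M-Z\|_F^2=\|M\|_F^2-\tr(M^*MQ)+\|MQ-Z\|_F^2 .
$$
Apply (\ref{fan}) to $S=-M^*M$ and $i=k$. It shows that $Z$ is a best approximation of $M$ exactly when $Z=MQ$ and the range of $Q-Q_0$ lies in the range of $V$. Thus the best approximations are the matrices $Z(P)$. As in \cite{FT}, we have $\|A-BXC\|_F^2=\|A-M\|_F^2+\|M-BXC\|_F^2$. Also $BX(P)C=Z(P)$. So $X\in\cR(p,q,k)$ solves (\ref{prob}) if and only if $BXC=Z(P)$ for some $P$. In that case $X(P)=B^\dagger BXCC^\dagger$ is an orthogonal projection of $X$, and hence has smaller norm unless $X=X(P)$. This proves the first assertion.

Next we majorize $f$ by an affine function. For $P\in\cP(d,j)$ put $\Delta=P-P_0$. By (\ref{f}),
$$
f(P)=f(P_0)+\tr\big((L+GP_0H+HP_0G)\Delta\big)+\tr(G\Delta H\Delta).
$$
Let $u(P)$ be the same expression with the last term replaced by $\tr(R\Delta^2)$. Because $\Delta^2=P+P_0-PP_0-P_0P$, the function $u$ is affine on $\cP(d,j)$. Its linear part is given by the matrix in (\ref{P1}), so $P_1$ minimizes $u$. Moreover,
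$$
u(P)-f(P)=\tr\big((\lambda_d(G)I-G)\Delta(H-\lambda I)_+\Delta\big)
+\tr\big((G-\lambda_1(G)I)\Delta(H-\lambda I)_-\Delta\big).
$$
Both terms are traces of products of two positive semidefinite matrices. Hence (\ref{fan}), with $S=H$, gives
\begin{equation}\label{major}
0\le u(P)-f(P)\le\big(\lambda_d(G)-\lambda_1(G)\big)\tr(H\Delta).
\end{equation}
If $G$ or $H$ is a multiple of $I$, then $u=f$, which proves the last assertion.

Put $a:=\kappa^2$ and $b:=\|B\|_2^{-2}$. For $\x$ in the range of $B$ we have $b\|\x\|^2\le\|B^\dagger\x\|^2\le ab\|\x\|^2$. Therefore $\lambda_d(G)-\lambda_1(G)\le(a-1)b\sigma^2$, and the function
$$
\psi(P):=b\|Z(P)C^\dagger\|_F^2=b\|M_rC^\dagger\|_F^2+b\sigma^2\tr(HP)
$$
satisfies $\psi\le f\le a\psi$. Let $P_*$ minimize $f$. From (\ref{major}) we obtain
\begin{align*}
f(P_1)&\le u(P_*)\le\mu^2+(a-1)\big(\psi(P_*)-\psi(P_0)\big)\le a\mu^2-(a-1)\psi(P_0),\\
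f(P_1)&\le u(P_0)=f(P_0)\le a\psi(P_0).
\end{align*}
Adding $a$ times the first line to $a-1$ times the second yields $(2a-1)f(P_1)\le a^2\mu^2$, which is (\ref{ratio}).
\qed

We turn to lower bounds. We say that $\mu$ is \emph{NP-hard to approximate within $\rho$} if, given $k$, rational matrices $A,B,C$ and a rational $t>0$, it is NP-hard to distinguish $\mu^2\le t$ from $\mu^2>\rho^2t$. In our reductions the solutions of small norm are real, while the lower bounds hold for complex $X$. So the results are valid over both fields.

\begin{theo}\label{lower}
There is an absolute constant $c>0$ such that, for every fixed $\kappa>1$, the least norm $\mu$ is NP-hard to approximate within
$$
\Big(1+c\,\frac{(\kappa-1)^2}{\kappa}\Big)^{1/2}
$$
on instances with $\min(\kappa(B),\kappa(C))\le\kappa$.
\end{theo}

The proof needs two lemmas. The constants $c_0,c_1,\ldots$, and those implied by $O(\cdot)$, are positive and absolute. The first lemma forces a matrix to be nearly diagonal by a bounded number of relations. It uses Kazhdan's property (T) in the manner of Margulis \cite{Mar}. For related families of unitary matrices see \cite{Pis}.

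\begin{lemma}\label{rigid}
Given $\ell$, one can construct in time polynomial in $\ell$ an integer $N\ge\ell^2$ and a list $\mathcal Q$ of twelve permutation matrices, each block diagonal with $\ell$ blocks of order $N$, with the following property. For every Hermitian $S$ of order $\ell N$ there is $\x\in\R^\ell$ such that $|x_i|\le\|S\|_2$ for all $i$ and
$$
\|S-\diag(\x)\otimes I_N\|_F\le c_0\max_{Q\in\mathcal Q}\|QSQ^*-S\|_F+3\ell\|S\|_2 .
$$
\end{lemma}

\noindent\textbf{Proof.}
The group $SL_3(\F_2[z])$ is generated by the twelve elementary matrices whose off-diagonal entry is $1$ or $z$. It is a lattice in $SL_3(\F_2((z^{-1})))$, and so has property (T) \cite[Sections 1.4 and 1.7]{BHV}. Thus there is $c_0$ such that, in every unitary representation, the distance from a vector to the invariant vectors is at most $c_0$ times its largest displacement under a generator.

Let $s$ be the least degree in which $\F_2[z]$ has $\ell$ distinct irreducible polynomials $g_1,\ldots,g_\ell$. The number of irreducible polynomials of degree $s$ lies between $2^s/(2s)$ and $2^s$, so $\ell\le2^s=O(\ell^2)$. The projective plane over $\F_2[z]/(g_i)$ has $N=4^s+2^s+1$ points. The group acts on the disjoint union of these $\ell$ planes. Let $\mathcal Q$ consist of the permutation matrices of the generators.

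Over a field, $SL_3$ is generated by elementary matrices and is doubly transitive on the projective plane. By the Chinese remainder theorem, $SL_3(\F_2[z])$ maps onto the product of the groups $SL_3(\F_2[z]/(g_i))$. Hence its orbits on the positions of a matrix of order $\ell N$ are the off-diagonal blocks, the diagonals of the diagonal blocks, and the off-diagonal parts of the diagonal blocks.

Let the group act on matrices by conjugation. The invariant matrix $\overline S$ nearest to $S$ is obtained by averaging the entries over each orbit, and $\|S-\overline S\|_F\le c_0\max_Q\|QSQ^*-S\|_F$. The diagonal part of $\overline S$ is $\diag(\x)\otimes I_N$, with $\x$ as required. In any block of $S$, the sum of the entries and the trace have modulus at most $N\|S\|_2$. So the off-diagonal entries of $\overline S$ have modulus at most $2\|S\|_2/(N-1)$. As $N\ge7$, the off-diagonal part has Frobenius norm at most $3\ell\|S\|_2$.
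\qed

The second lemma says that it is hard to complete a projection from two prescribed rectangular pieces, even approximately.

\begin{lemma}\label{complete}
Let $d=2h$. Let $\widehat P$, $\Phi$, $\Psi$ be rational matrices of spectral norm $O(1)$, where $\widehat P$ is $d\times d$, $\Phi$ has $h$ columns and $\Psi$ has $h$ rows. For $P\in\cP(d,h)$, split $Y:=P-\widehat P$ into $h\times h$ blocks $Y_{ab}$, and put
$$
e(P):=\|Y_{12}\|_F^2+\|\Phi Y_{11}\Psi\|_F^2 .
$$
It is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[{\rm(i)}] $e(P)=0$ for some real $P\in\cP(d,h)$;
\item[{\rm(ii)}] $e(P)\ge c_1d$ for all $P\in\cP(d,h)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
We use the following form of the PCP theorem \cite[Section 2.1]{Fei}. Consider formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. For some $\varepsilon>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon$ of the clauses.

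Represent true and false by $1$ and $-1$. A clause with literals $l_1,l_2,l_3$ holds exactly when $l_1+l_2+l_3+y+y'=1$ for some $y,y'\in\{\pm1\}$. Taking new unknowns $y,y'$ for each clause, we get a linear system in $\ell$ unknowns with between $\ell/3$ and $\ell$ equations. By using disjoint copies of the formula we may assume that $\ell$ exceeds any given constant. Each equation contains five unknowns, and each unknown occurs at most five times. By K\"onig's theorem the bipartite incidence graph splits into five matchings. Extend them to permutations $\pi_1,\ldots,\pi_5$ of $\{1,\ldots,\ell\}$, adding equations $0=0$. The system becomes
\begin{equation}\label{system}
\sum_{a=1}^5\gamma_{ai}\,x_{\pi_a(i)}=\gamma_{0i},\qquad i=1,\ldots,\ell .
\end{equation}
Here all $\gamma_{ai}$ lie in $\{0,\pm1\}$, and $\gamma_{1i}^2\gamma_{0i}=\gamma_{0i}$. Either (\ref{system}) has a solution in $\{\pm1\}^\ell$, or every vector in $\{\pm1\}^\ell$ violates at least $\varepsilon\ell/3$ equations.

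\smallskip
\emph{Construction.} Take $N$ from Lemma \ref{rigid} and put $w:=\ell N$. Let $Q_0:=I_w$, and let $Q_6,\ldots,Q_{17}$ be the members of $\mathcal Q$. For $1\le a\le5$, let $Q_a$ be the permutation matrix with blocks $I_N$ in the positions $(i,\pi_a(i))$. For $0\le a\le5$ put $D_a:=\diag(\gamma_{a1},\ldots,\gamma_{a\ell})\otimes I_N$.

Consider block diagonal matrices $\bS=\diag(S,S_0,\ldots,S_{17})$ of order $h:=37w$, where $S$ has order $w$ and each $S_a$ has order $2w$. Denote the first and the last $w$ rows of $S_a$ by $S_a'$ and $S_a''$. We impose the equations
\begin{equation}\label{eqs}
\begin{gathered}
S_a'=Q_a\,[\,0\;\;S\,]\quad(0\le a\le17),\qquad Q_aS_a''=S_0''\quad(6\le a\le17),\\
\sum_{a=1}^5D_aQ_aS_a''=[\,D_0\;\;0\,].
\end{gathered}
\end{equation}
One solution, which is not Hermitian, is the matrix $\widehat\bS$ whose only nonzero part is $S_1''=Q_1^*D_1[\,D_0\;\;0\,]$. Let $\Psi$ be the $h\times2w$ matrix obtained by stacking $[\,0\;\;I_w\,]$ and eighteen copies of $I_{2w}$. Then $\bS\Psi$ is the stack of $[\,0\;\;S\,],S_0,\ldots,S_{17}$. In (\ref{eqs}) the block rows of this stack are multiplied only from the left. So (\ref{eqs}) can be written as
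$$
\Phi_0(\bS-\widehat\bS)\Psi=0,
$$
where $\Phi_0$ consists of a bounded number of blocks of spectral norm at most $1$.

Fix nineteen distinct rational points $(\xi_b,\zeta_b)$ on the unit circle, with $\xi_b,\zeta_b>0$. Let $\Lambda$ and $T$ be the diagonal matrices of order $h$ that equal $\xi_bI$ and $\zeta_bI$ on the $b$-th block of $\bS$. Define
$$
\Phi:=\Phi_0\Lambda^{-1},\qquad
\widehat P:=\frac12\left(I_d+\begin{bmatrix}\Lambda\widehat\bS&T\\0&0\end{bmatrix}\right).
$$
In terms of the blocks of $J:=2P-I$ we have
$$
4e(P)=\|J_{12}-T\|_F^2+\|\Phi_0(\Lambda^{-1}J_{11}-\widehat\bS)\Psi\|_F^2 .
$$

\smallskip
\emph{The solvable case.} Let $\x\in\{\pm1\}^\ell$ solve (\ref{system}). Put
$$
S=\diag(\x)\otimes I_N,\qquad
S_a=\begin{bmatrix}0&Q_aS\\SQ_a^*&0\end{bmatrix},\qquad
J=\begin{bmatrix}\Lambda\bS&T\\T&-\Lambda\bS\end{bmatrix}.
$$
Then $Q_aS_a''=[\,Q_aSQ_a^*\;\;0\,]$, and (\ref{eqs}) holds. The matrix $\bS$ is real symmetric, satisfies $\bS^2=I$, and commutes with $\Lambda$ and $T$. Hence $J=J^*$, $J^2=I$ and $\tr J=0$. So $P=(I+J)/2$ gives (i).

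\smallskip
\emph{The unsolvable case.} Let $P\in\cP(d,h)$ and put $\delta:=(e(P)/d)^{1/2}+\ell^{-1/2}$. Write $K\approx K'$ if $\|K-K'\|_F=O(\delta\sqrt w)$. All matrices below have spectral norm $O(1)$, so this relation is preserved under products.

From $J_{12}\approx T$ and $J^2=I$ we get $J_{11}^2=I-J_{12}J_{12}^*\approx\Lambda^2$. Therefore $J_{11}\Lambda^2\approx J_{11}^3\approx\Lambda^2J_{11}$. As the $\xi_b^2$ are distinct constants, $J_{11}$ is close, in the sense of $\approx$, to its block diagonal part. Write this part as $\Lambda\bS$. Then $\bS$ is Hermitian, $\bS^2\approx I$, and the equations (\ref{eqs}) hold with $\approx$ in place of equality.

By the first group of equations, the upper right block of $S_a$ is $\approx Q_aS$. Since $S_a$ and $S$ are Hermitian, the left half of $Q_aS_a''$ is $\approx Q_aSQ_a^*$. The other equations now give
$$
Q_aSQ_a^*\approx S\quad(6\le a\le17),\qquad\sum_{a=1}^5D_aQ_aSQ_a^*\approx D_0 .
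$$
Note that $\ell\le\delta\sqrt w$, because $w\ge\ell^3$. So Lemma \ref{rigid} yields $S\approx\diag(\x)\otimes I_N$ for a real $\x$ with bounded entries. We have $S^2\approx I$, and the distance from $x_i$ to $\{\pm1\}$ is at most $|x_i^2-1|$. Hence we may take $\x\in\{\pm1\}^\ell$. Substituting in the last relation displayed above, we find
$$
N\sum_{i=1}^\ell\Big(\sum_{a=1}^5\gamma_{ai}x_{\pi_a(i)}-\gamma_{0i}\Big)^2=O(\delta^2\ell N).
$$
Each violated equation contributes at least $1$ to the sum, so $\varepsilon=O(\delta^2)$. For large $\ell$ this implies (ii).
\qed

\noindent\textbf{Proof of Theorem \ref{lower}.}
We reduce from Lemma \ref{complete}, taking
$$
A:=\diag(2I_d,I_d),\qquad k:=d+h .
$$
Let $\cG$ and $\cH$ be rational positive definite matrices of order $2d$, to be chosen below. In polynomial time one finds rational rectangular matrices with $F_0^*F_0=\cG$ and $E_0E_0^*=\cH$. For this, compute an $LDL^*$ factorization, write each pivot $a/b$ as $ab/b^2$, and use the binary expansion of $ab$, in which every power of $2$ is a square or a sum of two squares. Put $B:=F_0^\dagger$ and $C:=E_0^\dagger$. Then $\kappa(B)^2=\kappa(\cG)$ and $M=A$. By Theorem \ref{upper},
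\begin{equation}\label{realize}
\mu^2=\min_{P\in\cP(d,h)}\tr(\cG Z\cH Z),\qquad Z:=\diag(2I_d,P).
\end{equation}

For an integer $\tau\ge1$ define
$$
F_\tau:=\begin{bmatrix}\tau^2\Phi&0\\ \tau I_h&0\end{bmatrix},\qquad
E_\tau:=\begin{bmatrix}\tau\Psi&0\\0&\tau^2I_h\end{bmatrix},\qquad
\varphi(P):=\|F_\tau(P-\widehat P)E_\tau\|_F^2 .
$$
Both matrices have spectral norm $O(\tau^2)$, and
$$
F_\tau(P-\widehat P)E_\tau=
\begin{bmatrix}\tau^3\Phi Y_{11}\Psi&\tau^4\Phi Y_{12}\\ \tau^2Y_{11}\Psi&\tau^3Y_{12}\end{bmatrix}.
$$
Thus $\varphi(P)\ge\tau^6e(P)$, while only the lower left block survives if $e(P)=0$. So, for an integer constant $c_2$,
\begin{equation}\label{gap}
\min\varphi\le c_2\tau^4d\ \text{ in case (i)},\qquad
\min\varphi\ge c_1\tau^6d\ \text{ in case (ii)}.
\end{equation}

\emph{Large $\kappa$.} Put
$$
\cF:=F_\tau\big[-\tfrac12\widehat P\;\;\;I_d\big],\qquad
\cE:=\begin{bmatrix}I_d\\I_d\end{bmatrix}E_\tau,\qquad
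\cG:=I+\cF^*\cF,\qquad\cH:=I+\cE\cE^* .
$$
Then $\kappa(B)=O(\tau^2)$. Since $\cF Z\cE=F_\tau(P-\widehat P)E_\tau$,
$$
\tr(\cG Z\cH Z)=\|Z\|_F^2+\|\cF Z\|_F^2+\|Z\cE\|_F^2+\varphi(P).
$$
The first three terms are $O(\tau^4d)$. Hence $\mu^2=O(\tau^4d)$ in case (i), and $\mu^2\ge c_1\tau^6d$ in case (ii). Let $\tau$ be the integer part of a sufficiently small constant multiple of $\sqrt\kappa$. For all $\kappa$ at least some constant $\kappa_0$, we then have $\kappa(B)\le\kappa$, and the ratio of the two bounds is at least $c_3\kappa$. Enlarging $\kappa_0$ so that $\kappa_0\ge2/c_3$, we get
$$
c_3\kappa\ge1+\frac{c_3}2\,\frac{(\kappa-1)^2}{\kappa}.
$$

\emph{The range $1<\kappa<\kappa_0$.} Fix a constant $\tau$ with $c_1\tau^2\ge2c_2$. Put $G_\tau:=F_\tau^*F_\tau$, $H_\tau:=E_\tau E_\tau^*$ and $L_\tau:=-G_\tau\widehat PH_\tau-H_\tau\widehat P^*G_\tau$. These matrices have spectral norm $O(1)$, and
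$$
\varphi(P)=\tr(G_\tau PH_\tau P)+\tr(L_\tau P)+\varphi_0,\qquad
\varphi_0:=\|F_\tau\widehat PE_\tau\|_F^2=O(d).
$$
For a small rational $\alpha>0$ let $K:=(\alpha L_\tau-G_\tau-H_\tau)/4$ and
$$
\cG:=\begin{bmatrix}I&\alpha K\\ \alpha K&I+\alpha G_\tau\end{bmatrix},\qquad
\cH:=\begin{bmatrix}2I&I\\I&I+\alpha H_\tau\end{bmatrix}.
$$
Both are positive definite, and $\kappa(B)=1+O(\alpha)$. The choice of $K$ cancels the terms of first order in $\alpha$:
\begin{align*}
\tr(\cG Z\cH Z)&=8d+4\alpha\tr(KP)+h+\alpha\tr\big((G_\tau+H_\tau)P\big)+\alpha^2\tr(G_\tau PH_\tau P)\\
&=8d+h+\alpha^2\big(\varphi(P)-\varphi_0\big).
\end{align*}
Put $t:=8d+h+\alpha^2(c_2\tau^4d-\varphi_0)$. Choose $\alpha$ between $c_4(\kappa-1)/2$ and $c_4(\kappa-1)$, where $c_4$ is so small that $\cG$ is positive definite, $\kappa(B)\le\kappa$ and $8d\le t\le9d$ for all $\kappa<\kappa_0$. By (\ref{realize}) and (\ref{gap}), $\mu^2\le t$ in case (i). In case (ii),
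$$
\mu^2\ge t+\alpha^2c_2\tau^4d\ge\Big(1+\frac{c_4^2}{36}(\kappa-1)^2\Big)t .
$$
The theorem follows with any positive $c<\min(c_3/2,\,c_4^2/36)$.
\qed

When the condition numbers are unrestricted, an elementary reduction works with $A=I$. It preserves $k$, and it also applies to matrices $X$ that solve (\ref{prob}) only approximately.

\begin{theo}\label{identity}
Given a graph on $d$ vertices, an integer $1\le k<d$ and an integer $\rho\ge1$ written in binary, one can construct in polynomial time rational matrices $B\in\R^{m\times d}$ and $C\in\R^{d\times m}$, with $m\le2d^2$, for which the following holds. For $A=I_m$, the minimum in (\ref{prob}) is $\sqrt{m-k}$. If the graph has an independent set of size $k$, then $\mu\le\sqrt k$. Otherwise $\|X\|_F>\rho$ for every $X\in\cR(d,d,k)$ such that
\begin{equation}\label{near}
\|I_m-BXC\|_F^2\le m-k+(300d)^{-2}.
\end{equation}
\end{theo}

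\noindent\textbf{Proof of Theorem \ref{identity}.}
Let $K$ be the adjacency matrix of the graph. Append rows containing a single $1$ to its edge--vertex incidence matrix, until every column has $2d$ ones. The resulting $m\times d$ matrix $W_0$ satisfies $W_0^*W_0=2dI+K$. Put $W:=W_0/\sqrt{2d}$. The eigenvalues of $\Gamma:=W^*W=I+K/(2d)$ lie in $[\frac12,\frac32]$. Let
$$
\eta:=\frac1{300d},\quad\tau:=\frac\rho\eta,\quad D:=\diag(\tau,\tau^2,\ldots,\tau^d),\quad
B:=W_0D,\quad C:=\frac1{2d}D^{-1}W_0^* .
$$
Then $BXC=WYW^*$, where $Y:=DXD^{-1}$.

For $X\in\cR(d,d,k)$, choose $P\in\cP(m,k)$ whose range contains that of $BXC$ and is contained in that of $W$. Then
\begin{equation}\label{pyth}
\|I_m-BXC\|_F^2=m-k+\|P-BXC\|_F^2 .
\end{equation}
Every such $P$ is itself of the form $BXC$ with $\rank X=k$, so the minimum is $\sqrt{m-k}$. The columns of $W$ indexed by an independent set are orthonormal. Hence the diagonal indicator matrix of an independent set of size $k$ solves (\ref{prob}), and its norm is $\sqrt k$.

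Conversely, let $X$ satisfy (\ref{near}) and $\|X\|_F\le\rho$. Write $P=WY_0W^*$, with $Y_0:=W^\dagger P(W^\dagger)^*$. This matrix is Hermitian of rank $k$, its nonzero eigenvalues lie in $[\frac23,2]$, and $Y_0\Gamma Y_0=Y_0$. By (\ref{pyth}), $\|Y-Y_0\|_F\le2\eta$. The $(a,b)$ entry of $Y$ is $\tau^{a-b}$ times that of $X$, so the strictly upper triangular part of $Y$ has Frobenius norm at most $\rho/\tau=\eta$. Consequently the diagonal part $Y_1=\diag(y_1,\ldots,y_d)$ of $Y_0$ satisfies
$$
\|Y_1-Y_0\|_F\le3\sqrt2\,\eta<5\eta .
$$
By Weyl's inequality, at least $k$ of the numbers $y_a$ exceed $\frac23-5\eta>\frac12$. Since $\|Y_0\|_2,\|Y_1\|_2\le2$ and $\|\Gamma\|_2\le\frac32$, we also have
$$
\|Y_1\Gamma Y_1-Y_1\|_F\le7\|Y_1-Y_0\|_F<35\eta .
$$
If $a$ and $b$ are adjacent, the $(a,b)$ entry gives $y_ay_b<70d\eta<\frac14$. Thus $\{a:y_a>\frac12\}$ is an independent set of size at least $k$.
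\qed

In particular, for $A=I_m$ and any fixed $s$, the least norm is NP-hard to approximate within $2^{m^s}$. The independent set problem is $\mathrm W[1]$-complete in the parameter $k$ \cite{DF}. So, unless $\mathrm{FPT}=\mathrm W[1]$, this factor is out of reach even in time $g(k)$ times a polynomial in the input size, for any computable function $g$.

\section{Examples}

We first compare (\ref{ratio}) with an arbitrary choice of $M_k$. All the matrices $Z(P)$ have the same Frobenius norm, so $\|X(P)\|_F\le\kappa(B)\kappa(C)\mu$ for every $P$. This bound is attained in an example of the kind given in \cite{CL}. For $A=I_2$, $B=\diag(1,\beta)$, $C=\diag(1,\gamma)$, with $\beta,\gamma\ge1$ and $k=1$, both $\diag(1,0)$ and $\diag(0,1/(\beta\gamma))$ are of the form (\ref{ft}). If $\kappa(B)=1.1$ and $\kappa(C)=1000$, an arbitrary truncation can therefore miss $\mu$ by the factor $1100$, whereas the factor in (\ref{ratio}) is below $1.016$.

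Second, suppose that $L=0$, as happens when $r=0$, and that $G$ and $H$ commute. In a common orthonormal eigenbasis, with eigenvalues $g_a$ and $h_a$, let $P=[p_{ab}]$ and $S:=\diag(\sqrt{g_ah_a})$. The inequality of arithmetic and geometric means gives
$$
\tr(GPHP)=\sum_{a,b}\frac{g_ah_b+g_bh_a}2\,|p_{ab}|^2\ge\tr\big((PSP)^2\big).
$$
By Cauchy's interlacing theorem, the right side is at least the sum of the $j$ smallest products $g_ah_a$. The projection on the corresponding eigenvectors attains this sum, and so gives a solution of least norm.

Third, suppose that $s:=\min(j,d-j)$ is fixed. Write $P=WW^*$ or $P=I-WW^*$, with $W\in\C^{d\times s}$ and $W^*W=I$. By (\ref{f}), $f(P)$ is the sum of $\tr(W^*GW\cdot W^*HW)$, a quadratic form in $W$, and a constant. We have $\mu^2\le t$ if and only if
$$
\|W^*W-I\|_F^2+\big(f(P)+z^2-t\big)^2=0
$$
for some $W$ and some real $z$. The left side is a polynomial of degree four in $O(s^2)$ real quadratic forms. Grigoriev and Pasechnik \cite[Corollary 1.6]{GP} showed that the existence of a real zero of a polynomial of degree $\delta$ in $i$ quadratic functions of $N$ variables can be decided in $(\delta N)^{O(i)}$ arithmetic operations. Hence, once $X_0$, $G$, $H$ and $L$ are known, $d^{O(s^2)}$ operations decide whether $\mu^2\le t$. This covers every fixed rank $k$ and complements Theorem \ref{identity}.

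Finally, consider the estimation of a random vector $\x$ from a random vector $\y$ by a linear filter of rank at most $k$, as in \cite[Section 3]{FT}. In terms of the correlation matrices $E_{xy}$ and $E_{yy}$, this is the problem (\ref{prob}) with $B=I$, $C=E_{yy}^{1/2}$ and $A=E_{xy}C^\dagger$. Here $M=A$, and under (\ref{tie}) we have $G=\sigma^2I$, $L=0$ and $H=V^*E_{yy}^\dagger V$. So $f$ is affine, and an optimal filter of least norm is
$$
X=\Big(A_r+\sigma\,U\,\Pi_j\big(V^*E_{yy}^\dagger V\big)\,V^*\Big)\big(E_{yy}^{1/2}\big)^\dagger .
$$
By (\ref{fan}), it is the only one precisely when $\lambda_j(H)<\lambda_{j+1}(H)$.

\end{document}
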